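\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm, float, tikz}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dS}{\mathsf{S}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dW}{\mathsf{W}}

\begin{document}
\title{Weakly Stable Noncrossing Matchings\\ from a Near-Linear Number of Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ men lie on a line, $n$ women lie on a parallel line, and each person ranks his/her acceptable partners in strict order. A \textit{weakly stable noncrossing matching} (WSNM) is a matching whose edges do not cross one another and whose blocking pairs each cross one of its edges. Ruangwises and Itoh showed that a WSNM always exists and can be found in $O(n^2)$ time. In this paper, we ask how much of the preferences has to be read. We give a deterministic algorithm that, knowing only which pairs are acceptable, finds a WSNM by asking $O(n\log^3 n)$ questions of the form ``which of these two partners do you prefer?'' It also runs in $O(n\log^3 n)$ time if the lists are complete or the acceptable pairs are stored in order of position. An ordinary stable matching, by contrast, is known to require $\Omega(n^2)$ questions. We also prove that $\Omega(n^2)$ questions are needed to compute the particular WSNM found by Ruangwises and Itoh, or to decide whether the WSNM is unique.
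\end{abstract}

\section{Introduction}
In the stable marriage problem \cite{gale}, each of $n$ men and $n$ women ranks people of the other gender, and we look for a matching with no \textit{blocking pair}, i.e. no man and woman who would both rather be with each other. The preference lists have up to $2n^2$ entries in total. Collecting them is costly, so it is natural to hope that a solution can be found after asking each person only a few questions. This is impossible: in the worst case, quadratically many questions are necessary \cite{ng,segal,gonc}.

Ruangwises and Itoh \cite{ri} introduced a geometric version of the problem. The men lie on one line and the women on a parallel line, like cities on the two banks of a river, and matched pairs are joined by segments that must not cross. A blocking pair counts only if its own segment crosses no segment of the matching. A noncrossing matching with no such pair is called a \textit{weakly stable noncrossing matching} (WSNM).

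In this paper, we ask whether a WSNM can be found without reading most of the preferences. There is a reason for hope that the classical problem lacks. An edge of the matching disposes of all pairs that cross it, whatever the people in those pairs think, so only a few preferences matter in the end. The difficulty is that we do not know in advance which ones. A person at one end of a line can take away a neighbor's partner and start a chain of changes that reaches the other end, so an edge cannot be fixed just by inspecting its surroundings.

\subsection{Related Work}
Ruangwises and Itoh \cite{ri} proved that every instance has a WSNM, by means of a proposal algorithm that runs in $O(n^2)$ time. Hamada, Miyazaki, and Okamoto \cite{hamada} then showed how to find a WSNM of maximum size in $O(n^4)$ time, and how to decide in $O(n^2)$ time whether some stable matching is noncrossing. They also treated lists with ties. As far as we know, $O(n^2)$ has remained the best bound for finding a WSNM, both in time and in the number of queries.

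For the classical problem, the question whether quadratic time can be avoided goes back to Knuth (see \cite{gonc}). Ng and Hirschberg \cite{ng} proved an $\Omega(n^2)$ lower bound for deterministic algorithms with random access to the lists, and Segal \cite{segal} proved one for arbitrary yes/no queries. Gonczarowski et al. \cite{gonc} extended the bound to randomized algorithms by a reduction from set disjointness, a method that we also use in Section \ref{sec:lower}. K\"unnemann et al. \cite{kunnemann} obtained subquadratic algorithms for some special classes of succinctly described preferences.

Our algorithm uses two general ideas from earlier work. The first comes from kernels of digraphs. Sands, Sauer, and Woodrow \cite{ssw} proved that the union of two partial orders on a finite set has a kernel, and Fleiner \cite{fleiner} related this theorem to stable matchings and to Tarski's fixed point theorem. A WSNM is a kernel of this kind, and our Lemma \ref{lem:trim} is an instance of the transitivity argument behind their theorem. The second idea is to look for a cheap certificate that a part of the search space can be discarded, as in the algorithm of Fearnley, P\'alv\"olgyi, and Savani \cite{fps} for Tarski fixed points. Our proofs do not depend on these results.

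\subsection{Our Contribution}
We develop a deterministic algorithm that, given the set of acceptable pairs, finds a WSNM with $O(n\log^3 n)$ comparisons. The preferences are arbitrary. The runtime is also $O(n\log^3 n)$ if the lists are complete, or more generally if the acceptable pairs are stored in order of position. If the input consists of plain preference lists of total length $L$, the runtime is $O(L+n\log^3 n)$. A deterministic algorithm needs $n-1$ comparisons in the worst case, so our number of comparisons is optimal up to a factor of $O(\log^3 n)$.

We also show that no implementation of the algorithm in \cite{ri} can achieve this. Even with complete lists and randomization, computing its output requires $\Omega(n^2)$ comparisons, and so does deciding whether an instance has a second WSNM.

\section{Preliminaries} \label{sec:prelim}
The men $m_1,\dots,m_n$ lie on a vertical line and the women $w_1,\dots,w_n$ on another, both numbered from top to bottom, where $n\geq 2$. Each person has a strict preference list of acceptable partners, and prefers any of them to being unmatched. We assume that acceptability is mutual. The lists are \textit{complete} if all pairs are acceptable.

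An acceptable pair $(m_i,w_j)$ is called an \textit{edge}. We write it as $(i,j)$ and picture it as the cell in row $i$ and column $j$ of an $n\times n$ table, with row 1 in the north and column 1 in the west. Edges $(i,j)$ and $(i',j')$ \textit{cross} if $(i-i')(j-j')<0$. We order the edges from southwest to northeast:
\[
(i,j)\leq(i',j') \quad\text{if}\quad i\geq i' \text{ and } j\leq j'.
\]
As usual, $e<f$ means $e\leq f$ and $e\neq f$. Two distinct edges are comparable exactly when they cross or share a person. Hence, a \textit{noncrossing matching} is a set of pairwise incomparable edges, and it runs through the table from northwest to southeast.

\begin{definition}
An edge $e$ \textit{beats} another edge $f$ if they share a person who prefers his/her partner in $e$ to his/her partner in $f$. An edge $e$ \textit{covers} $f$ if it crosses or beats $f$.
\end{definition}

\begin{definition}
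Let $R$ be a set of edges. A noncrossing matching $M\subseteq R$ is a \textit{WSNM of $R$} if every edge in $R\setminus M$ is covered by an edge in $M$.
\end{definition}

The uncovered edges outside $M$ are exactly the noncrossing blocking pairs of \cite{ri}. Thus a WSNM of the set of all edges is a WSNM of the instance.

A \textit{comparison} asks which of two edges sharing a person beats the other, and takes unit time. Our algorithm knows the set of edges, and learns about the preferences only through comparisons. For the runtime, we say that an instance is in \textit{positional form} if the edges of each person are stored in an array sorted by the position of the partner, with links between the two copies of each edge. For complete lists nothing has to be stored, as these arrays are just the rows and columns of the table.

\section{Our Algorithm}
\subsection{Outline}
The algorithm makes no proposals. It keeps a set $R$ of edges, initially all of them, and deletes large groups of edges, mostly without examining them, until only a WSNM is left. All notions below refer to the current set $R$.

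For $e\in R$, let $\dN(e)$ be the nearest edge of $R$ that lies north of $e$ in the same column and beats $e$. If there is no such edge, $\dN(e)$ is undefined. Define $\dS(e)$ in the same way to the south, and $\dE(e)$ and $\dW(e)$ to the east and west in the row of $e$. Note that $e$ beats every edge of $R$ strictly between $e$ and $\dN(e)$, and hence so does $\dN(e)$. The same holds in the other directions.

Four \textit{walks} start at $e$. Each applies two of these maps alternately until the next move is undefined.
\[
\begin{array}{llll}
\dN\text{-walk:} & \dN,\dW,\dN,\dW,\dots \qquad & \dS\text{-walk:} & \dS,\dE,\dS,\dE,\dots\\
\dW\text{-walk:} & \dW,\dN,\dW,\dN,\dots \qquad & \dE\text{-walk:} & \dE,\dS,\dE,\dS,\dots
\end{array}
\]
A walk moves only toward the northwest or only toward the southeast, so it is finite.

\begin{definition}
An edge is \textit{$\dN$-safe} if its $\dN$-walk makes an even number of moves (possibly zero), and similarly for $\dS$, $\dE$, and $\dW$. An \textit{NE-anchor} is an edge that is both $\dN$-safe and $\dE$-safe. An \textit{SW-anchor} is an edge that is both $\dS$-safe and $\dW$-safe.
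\end{definition}

Informally, $\dN(e)$ is a threat to $e$ by a man above, $\dW(\dN(e))$ is a better option that would distract this man, the next edge is a threat to that option, and so on. Removing the first move of a walk gives the following rules.
\begin{equation} \label{eq:safe}
\begin{aligned}
e \text{ is $\dN$-safe} &\iff \dN(e) \text{ is undefined or not $\dW$-safe},\\
e \text{ is $\dW$-safe} &\iff \dW(e) \text{ is undefined or not $\dN$-safe},\\
e \text{ is $\dS$-safe} &\iff \dS(e) \text{ is undefined or not $\dE$-safe},\\
e \text{ is $\dE$-safe} &\iff \dE(e) \text{ is undefined or not $\dS$-safe}.
\end{aligned}
\end{equation}

The \textit{barrier} of an NE-anchor $z$ is the set $B$ of edges reached after an even number of moves on its $\dN$-walk or its $\dE$-walk, including $z$ itself. To \textit{trim} at $z$ is to delete from $R$ every edge $f$ such that $f>b$ for some $b\in B$ (see Fig.~\ref{fig:barrier}). Symmetrically, the barrier of an SW-anchor is taken from its $\dS$-walk and $\dW$-walk, and trimming deletes every $f$ such that $f<b$ for some $b$ in the barrier.

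\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.85,
  bb/.style={circle,fill,inner sep=2.2pt},
  cc/.style={circle,draw,fill=white,inner sep=2.2pt}]
\fill[gray!20] (1,5)--(1,4)--(3,4)--(3,2.5)--(5.5,2.5)--(5.5,1)--(8,1)--(8,5)--cycle;
\draw (0,0.2) rectangle (8,5);
\node[bb,label=below:{$b_1$}] (b1) at (1,4) {};
\node[cc,label=above right:{$c_1$}] (c1) at (3,4) {};
\node[bb,label=below:{$b_2=z$}] (b2) at (3,2.5) {};
\node[cc,label=above right:{$c_2$}] (c2) at (5.5,2.5) {};
\node[bb,label=left:{$b_3$}] (b3) at (5.5,1) {};
\draw[->,thick] (b2)--(c1);
\draw[->,thick] (c1)--(b1);
\draw[->,thick] (b2)--(c2);
\draw[->,thick] (c2)--(b3);
\node at (6.2,4.2) {deleted};
\end{tikzpicture}
\caption{The two walks of an NE-anchor $z$, and its barrier $\{b_1,b_2,b_3\}$}
\label{fig:barrier}
\end{figure}

The algorithm is recursive. A call receives a \textit{box}, consisting of rows $p,\dots,p'$ and columns $q,\dots,q'$, and a set $R$ of edges in the box. The first call receives the whole table. If $p=p'$, the call returns the edge of $R$ that $m_p$ likes best, or nothing if $R$ is empty.

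Otherwise, let $h=\lfloor (p+p')/2\rfloor$. An edge of $R$ is \textit{upper} if its row is at most $h$, and \textit{lower} otherwise. Let $\alpha$ be the largest column containing an upper edge ($\alpha=q-1$ if there is none). A column $j$ is \textit{contested} if $j\leq\alpha$ and it contains a lower edge. The call performs the following operations.
\begin{enumerate}
\item While some column is contested, find an anchor as described in Section \ref{sec:impl}, trim at it, and update $\alpha$. One iteration is called a \textit{round}.
\item Recurse on the upper edges, with rows $p,\dots,h$ and columns $q,\dots,\alpha$. Recurse on the lower edges, with rows $h+1,\dots,p'$ and columns $\alpha+1,\dots,q'$.
\item Return the union of the two matchings.
\end{enumerate}

\subsection{Proof of Correctness}
We first show that trimming is harmless, no matter which anchor is used.

\begin{lemma} \label{lem:barrier}
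The barrier $B$ of an NE-anchor $z$ is a noncrossing matching. Every edge $f$ deleted by trimming at $z$ is covered by some $b\in B$ with $b<f$.
\end{lemma}

\begin{proof}
Write the $\dN$-walk of $z$ backwards and continue with its $\dE$-walk. Both make an even number of moves, so we get a sequence $b_1,c_1,b_2,\dots,c_{k-1},b_k$ with $B=\{b_1,\dots,b_k\}$, where
\[
b_t=(i_t,j_t),\qquad c_t=(i_t,j_{t+1}),\qquad i_1<\dots<i_k,\qquad j_1<\dots<j_k.
\]
In particular, $B$ is a noncrossing matching. As the walks end at $b_1$ and $b_k$, both $\dN(b_1)$ and $\dE(b_k)$ are undefined.

For each $t<k$, either $c_t=\dN(b_{t+1})$ and $b_t=\dW(c_t)$, or $c_t=\dE(b_t)$ and $b_{t+1}=\dS(c_t)$. In both situations, $b_t$ beats all edges of $R$ strictly between $b_t$ and $c_t$, and $b_{t+1}$ beats all edges of $R$ strictly between $c_t$ and $b_{t+1}$. Moreover, one of $b_t$ and $b_{t+1}$ beats $c_t$, and both are smaller than $c_t$.

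Now let $f\in R$ with $f>b_t$. If $f$ shares neither a row nor a column with $b_t$, then $b_t$ crosses it. Two cases remain.

\textbf{Case 1:} $f$ lies east of $b_t$ in the same row.

If $t=k$, then $b_k$ beats $f$ because $\dE(b_k)$ is undefined. Let $t<k$. We have already handled $c_t$ and the edges between $b_t$ and $c_t$. If $f$ lies east of $c_t$, then $b_{t+1}<f$ and $b_{t+1}$ crosses $f$.

\textbf{Case 2:} $f$ lies north of $b_t$ in the same column.

If $t=1$, then $b_1$ beats $f$ because $\dN(b_1)$ is undefined. Let $t>1$. We have already handled $c_{t-1}$ and the edges between $b_t$ and $c_{t-1}$. If $f$ lies north of $c_{t-1}$, then $b_{t-1}<f$ and $b_{t-1}$ crosses $f$.
\end{proof}

The barrier need not be part of the final matching. The next lemma shows that whatever replaces it still covers the deleted edges.

\begin{lemma} \label{lem:trim}
If $R'$ is obtained from $R$ by trimming at an anchor, then every WSNM of $R'$ is a WSNM of $R$.
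\end{lemma}

\begin{proof}
Rotating the table by $180^\circ$ exchanges the two kinds of anchors, so it is enough to consider an NE-anchor with barrier $B$. Let $M$ be a WSNM of $R'$, and let $f\in R\setminus R'$. We have to show that an edge of $M$ covers $f$.

By Lemma \ref{lem:barrier}, some $b\in B$ with $b<f$ covers $f$. The edges of $B$ are pairwise incomparable, so $b\in R'$. If $b\in M$, we are done. Otherwise, some $g\in M$ covers $b$, and so $g$ is comparable to $b$. All edges greater than $b$ have been deleted, hence $g<b<f$. If $g$ and $f$ share neither a row nor a column, they cross. If they share a row or a column, then $b$ lies in it as well. In that case $g$ beats $b$ and $b$ beats $f$ in the list of the same person, so $g$ beats $f$.
\end{proof}

When no column is contested, every lower edge lies in a column greater than $\alpha$. Thus the two smaller boxes contain all remaining edges, and every upper edge is incomparable to every lower edge. The union of a WSNM of the upper edges and a WSNM of the lower edges is then a WSNM of the remaining set. By Lemma \ref{lem:trim}, applied once for each round, it is a WSNM of the set that the call received. A call with one row clearly returns a WSNM. By induction, the algorithm is correct provided that every round finds an anchor and that the rounds come to an end.

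\subsection{Implementation} \label{sec:impl}
A round selects an edge $e$ and then searches for an anchor in the row or the column of $e$.

Let $j_1<\dots<j_k$ be the contested columns, and let $r=\lceil k/3\rceil$. We call $j_r,j_{r+1},\dots,j_{k+1-r}$ the \textit{middle columns}. Their number is $k+2-2r$, which is at least $r$ since $3r\leq k+2$. Among the lower edges in the middle columns, take those in the northernmost row, and let $e$ be the easternmost of them.

Next, we build a sequence $z_0,z_1,\dots,z_\ell$, called the \textit{ladder} of $e$, and label each index as \textit{good} or \textit{bad}.

\textbf{Case 1:} $e$ is $\dN$-safe.

Let $z_0=e$, and apply $\dE,\dW,\dE,\dW,\dots$ for as long as possible. An even index $t$ is good if $z_t$ is $\dN$-safe. An odd index $t$ is good if $z_t$ is $\dS$-safe.

\textbf{Case 2:} $e$ is not $\dN$-safe.

Let $z_0=\dN(e)$, which exists and is $\dW$-safe by \eqref{eq:safe}, and apply $\dS,\dN,\dS,\dN,\dots$ for as long as possible. An even index $t$ is good if $z_t$ is $\dW$-safe. An odd index $t$ is good if $z_t$ is $\dE$-safe.

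All other indices are bad, and we also regard $\ell+1$ as bad. The ladder is finite because it climbs the list of a single person, and in both cases the index 0 is good.

We do not compute all labels. Starting from 0 and $\ell+1$, we keep a good index and a larger bad index, compute the label halfway between them, and replace the one that has the same label. After $O(\log n)$ steps, we have a good index $t$ such that $t+1$ is bad. This does not require the labels to be monotone. We then trim at $z=z_t$. We treat $z$ as an NE-anchor if $z\leq e$ and as an SW-anchor if $z>e$, which is justified in the next subsection.

\begin{example}
The following instance is taken from the discussion in \cite{ri}.
\[
\begin{array}{ll}
\boldsymbol{m_1:}\ w_3,w_1,w_2 \qquad\qquad & \boldsymbol{w_1:}\ m_2,m_3,m_1\\
\boldsymbol{m_2:}\ w_1,w_2,w_3 & \boldsymbol{w_2:}\ m_3,m_1,m_2\\
\boldsymbol{m_3:}\ w_2,w_3,w_1 & \boldsymbol{w_3:}\ m_1,m_2,m_3
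\end{array}
\]
In the first round, the $\dN$-walk of $e=(3,3)$ continues with $(2,3),(2,2),(1,2),(1,1)$, so the barrier is the main diagonal. There are four rounds in total.
\begin{center}
\begin{tabular}{|c|c|c|c|c|l|}
\hline
\textbf{Rows} & $h$ & \textbf{Contested} & $e$ & \textbf{Anchor} & \textbf{Deleted edges}\\ \hline
1--3 & 2 & $1,2,3$ & $(3,3)$ & $(3,3)$, NE & $(1,2),(1,3),(2,3)$\\ \hline
1--3 & 2 & $1,2$ & $(3,2)$ & $(3,2)$, NE & $(2,2),(3,3)$\\ \hline
1--3 & 2 & $1$ & $(3,1)$ & $(2,1)$, SW & $(3,1)$\\ \hline
1--2 & 1 & $1$ & $(2,1)$ & $(2,1)$, NE & $(1,1)$\\ \hline
\end{tabular}
\end{center}
The output is $\{(m_2,w_1),(m_3,w_2)\}$, whereas the algorithm in \cite{ri} outputs $\{(m_1,w_3)\}$.
\end{example}

\subsection{Observations}
The following lemma is the key to the algorithm. Although $e$ itself need not be an anchor, its ladder always contains an anchor that deletes everything on one side of $e$.

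\begin{lemma} \label{lem:ladder}
The edge $z$ found in a round is either an NE-anchor with $z\leq e$, or an SW-anchor with $z>e$. It lies in the row or the column of $e$.
\end{lemma}

\begin{proof}
Each $z_{u+1}$ beats $z_u$ and all edges of $R$ between them. Therefore $z_{u+2}$, which is found by turning back from $z_{u+1}$, lies beyond $z_u$. So the edges of even index move steadily in one direction, and those of odd index move in the opposite direction. Recall that $z=z_t$, where $t$ is good and $t+1$ is bad.

\textbf{Case 1:} $e$ is $\dN$-safe.

The edges of even index are $e$ and edges west of $e$, and those of odd index lie east of $e$.

If $t$ is even, then $z\leq e$ and $z$ is $\dN$-safe. Since $t+1$ is bad, $\dE(z)$ is undefined or not $\dS$-safe. By \eqref{eq:safe}, $z$ is $\dE$-safe, so it is an NE-anchor.

If $t$ is odd, then $z>e$ and $z$ is $\dS$-safe. Also, $\dW(z)$ is undefined or not $\dN$-safe. Hence $z$ is $\dW$-safe, so it is an SW-anchor.

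\textbf{Case 2:} $e$ is not $\dN$-safe.

The edge $z_0=\dN(e)$ beats $e$ and all edges of $R$ between them, so $z_1$, if it exists, lies south of $e$. Thus the edges of even index lie north of $e$, and those of odd index lie south of $e$.

If $t$ is even, then $z>e$ and $z$ is $\dW$-safe. Also, $\dS(z)$ is undefined or not $\dE$-safe. Hence $z$ is $\dS$-safe, so it is an SW-anchor.

If $t$ is odd, then $z<e$ and $z$ is $\dE$-safe. Also, $\dN(z)$ is undefined or not $\dW$-safe. Hence $z$ is $\dN$-safe, so it is an NE-anchor.
\end{proof}

\subsection{Proof of Finiteness}
During a call, edges are only deleted, so a column that is not contested never becomes contested. We now show that the number of contested columns drops geometrically.

\begin{lemma} \label{lem:third}
If a round starts with $k$ contested columns, then it ends with at most $2k/3$.
\end{lemma}

\begin{proof}
We use the notation of Section \ref{sec:impl}. Let $e=(i,j)$, so $i>h$ and $j_r\leq j\leq j_{k+1-r}$. It is enough to find $r$ columns that stop being contested. By Lemma \ref{lem:ladder}, there are three cases.

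\textbf{Case 1:} $z$ is an NE-anchor with $z\leq e$.

Every upper edge whose column is at least $j$ is greater than $e$, hence greater than $z$, and is deleted. Afterwards $\alpha<j$, so the $r$ columns $j_{k+1-r},\dots,j_k$ are not contested.

\textbf{Case 2:} $z$ is an SW-anchor north of $e$ in column $j$.

Since $e$ is the northernmost lower edge in its column, $z$ is an upper edge. Every lower edge whose column is at most $j$ is then smaller than $z$ and is deleted. So the $r$ columns $j_1,\dots,j_r$ are no longer contested.

\textbf{Case 3:} $z$ is an SW-anchor east of $e$ in row $i$.

Let $z=(i,j')$. If $j'\leq j_{k+1-r}$, then $j'\leq\alpha$ and column $j'$ contains the lower edge $z$. It would then be a middle column, contrary to the choice of $e$ as easternmost. Hence $j'>j_{k+1-r}$. All lower edges in the middle columns have row at least $i$, so they are smaller than $z$ and are deleted. Thus the middle columns, of which there are at least $r$, are no longer contested.
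\end{proof}

\begin{corollary} \label{cor:rounds}
Each call performs at most $1+\log_{3/2}n$ rounds.
\end{corollary}

\subsection{Runtime Analysis}
Assume that the instance is in positional form. We maintain the invariant that the remaining edges of each person form a contiguous part of his/her array, marked by two pointers. For a person in the current box, these are exactly his/her edges in $R$. Let $s$ be the number of rows plus the number of columns of the box. A round consists of the following tasks.

\textbf{Selecting $e$.} We get $\alpha$ from the last remaining edge of each of $m_p,\dots,m_h$. For each woman in the box, we find her northernmost lower edge by binary search. This determines the contested columns and $e$ in $O(s\log n)$ time.

\textbf{Following a walk.} To make a move, we scan the array of the appropriate person outward from the current edge, with one comparison per entry, until we meet a better edge or reach the pointer. The sum of the row and column indices of the inspected entries changes strictly monotonically along the whole walk. So a walk inspects at most $s$ entries and takes $O(s)$ time.

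\textbf{Searching the ladder.} Since $z_{u+2}$ lies beyond $z_u$, the scan for $z_{u+2}$ can resume at $z_u$. The whole ladder is therefore built in $O(s)$ time. One walk decides between the two cases, and the binary search follows $O(\log n)$ further walks. The total time is $O(s\log n)$.

\textbf{Trimming.} Two walks give the barrier. Consider an NE-anchor with barrier edges $b_t=(i_t,j_t)$, numbered as in Lemma \ref{lem:barrier}; the other kind is symmetric. For a row $i$, take the least $t$ with $i_t\geq i$. The row loses exactly its edges in columns at least $j_t$, other than $b_t$. For a column $j$, take the greatest $t$ with $j_t\leq j$. The column loses exactly its edges in rows at most $i_t$, other than $b_t$. If there is no such $t$, nothing is lost. Each person thus loses a suffix or a prefix of his/her remaining edges, which preserves the invariant. We update all pointers by binary search in $O(s\log n)$ time.

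Hence a round takes $O(s\log n)$ time. By Corollary \ref{cor:rounds}, a call takes $O(s\log^2 n)$ time apart from its recursive calls, and a call with one row takes $O(s)$ time. The boxes at the same depth of the recursion have disjoint rows and disjoint columns, so their values of $s$ add up to at most $2n$. The depth is at most $\lceil\log_2 n\rceil$, which gives a total of $O(n\log^3 n)$. Putting a known set of edges into positional form needs no comparisons, so we have proved the following theorem.

\begin{theorem} \label{thm:main}
There is a deterministic algorithm that, given the acceptable pairs of an instance with $n$ men, $n$ women, and strict preference lists, finds a WSNM with $O(n\log^3 n)$ comparisons. It runs in $O(n\log^3 n)$ time if the lists are complete or the instance is in positional form.
\end{theorem}

Given plain preference lists of total length $L$, we can use radix sort to discard the entries that are not mutual, build the positional form, and record the two ranks of each edge, all in $O(n+L)$ time.

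\begin{corollary}
A WSNM can be found in $O(L+n\log^3 n)$ time from strict preference lists of total length $L$.
\end{corollary}

\begin{remark}
If the two sides have different sizes, the same bounds hold with $n$ being the larger size. They also hold for lists with ties, provided that a blocking pair requires both people to be strictly better off. Indeed, as noted in \cite{ri}, ties may then be broken arbitrarily, and we can break each tie by position when we meet it.
\end{remark}

\section{Lower Bounds} \label{sec:lower}
Our algorithm is free to choose which WSNM it returns. We show that this freedom is essential.

We first recall the algorithm of Ruangwises and Itoh \cite{ri}, for complete lists. It starts with $M=\emptyset$. A woman $w$ is \textit{available} to a man $m$ if $(m,w)$ crosses no edge of $M$ and $w$ has no partner whom she prefers to $m$. A man is \textit{unstable} if he prefers some available woman to his current state. In each step, the topmost unstable man is matched with his favorite available woman, and both leave their former partners. It is proved in \cite{ri} that this process stops at a WSNM, which we denote by $M^*$.

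Let $U=\{1,\dots,n-1\}\times\{2,\dots,n\}$. For $X,Y\subseteq U$, let $X^+$ be $X$ together with all of column 1, and let $Y^+$ be $Y$ together with all of row $n$. Then $X^+\cap Y^+=(X\cap Y)\cup\{(n,1)\}$. We define an instance $I(X,Y)$ with complete lists as follows.
\begin{itemize}
\item Man $m_i$ first lists the women $w_j$ with $(i,j)\in X^+$ in decreasing order of $j$, and then the others in increasing order of $j$.
\item Woman $w_j$ first lists the men $m_i$ with $(i,j)\in Y^+$ in increasing order of $i$, and then the others in decreasing order of $i$.
\end{itemize}
The men's lists depend only on $X$, and the women's lists only on $Y$. They have the following properties.
\begin{itemize}
\item[(P1)] An edge in $X^+$ beats all edges west of it in its row. An edge $(i,j)\notin X^+$ is beaten by $(i,j-1)$.
\item[(P2)] An edge in $Y^+$ beats all edges south of it in its column. An edge $(i,j)\notin Y^+$ is beaten by $(i+1,j)$.
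\end{itemize}
Since $m_n$ and $w_1$ are each other's first choices, $(n,1)$ covers all other edges. So $M_0=\{(n,1)\}$ is always a WSNM.

\begin{lemma} \label{lem:disjoint}
If $X\cap Y=\emptyset$, then $M_0$ is the only WSNM of $I(X,Y)$.
\end{lemma}

\begin{proof}
Suppose that $M$ is another WSNM, with edges $e_1,\dots,e_k$ from northwest to southeast, where $k\geq1$. As $(n,1)$ is comparable to every edge, it is not in $M$. So no edge of $M$ lies in $X^+\cap Y^+$.

We claim that $M\subseteq X^+$. Otherwise, let $e_t=(i,j)$ be the first edge outside $X^+$. By (P1), $f=(i,j-1)$ beats $e_t$. The edge $f$ is not in $M$ and crosses no edge of $M$, so it must be beaten by an edge of $M$ in its column. This edge can only be $e_{t-1}$, say $e_{t-1}=(i',j-1)$. By the choice of $t$, we have $e_{t-1}\in X^+$ and hence $e_{t-1}\notin Y^+$. By (P2), $g=(i'+1,j-1)$ beats $e_{t-1}$. Thus $g\neq f$, so $i'<i'+1<i$ and the man of $g$ is unmatched. As $g$ crosses no edge of $M$, it is not covered, a contradiction. This proves the claim.

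In particular, $e_k\notin Y^+$. By (P2), the edge immediately south of $e_k$ beats $e_k$. It crosses no edge of $M$ and its man is unmatched, so it is not covered, again a contradiction.
\end{proof}

\begin{lemma} \label{lem:intersect}
If $X\cap Y\neq\emptyset$, then $M^*\neq M_0$ in $I(X,Y)$.
\end{lemma}

\begin{proof}
Let $e=(i,j)\in X\cap Y$. Since $(n,1)<e$, it is enough to show that the process never creates an edge smaller than $e$. Suppose that $(x,y)$ is the first such edge, and let $M$ be the matching just before it is created. Then $x\geq i$, $y\leq j$, and no edge of $M$ is smaller than $e$. As $(x,y)$ crosses no edge of $M$,
\begin{equation} \label{eq:above}
\text{every edge of $M$ in a row less than $x$ has column at most $y$.}
\end{equation}
These facts imply that $e$ crosses no edge of $M$.

\textbf{Case 1:} $x=i$.

Then $y<j$. The woman $w_j$ has no partner above $m_i$ by \eqref{eq:above}, and none below $m_i$ because that edge would be smaller than $e$. So she is available to $m_i$. By (P1) he prefers her to $w_y$, a contradiction.

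\textbf{Case 2:} $x>i$.

If $m_i$ is matched, his partner is $w_j$, by \eqref{eq:above} and because no edge of $M$ is smaller than $e$. If $m_i$ is unmatched, then $w_j$ is not available to him, since $m_x$ is the topmost unstable man. She then has a partner whom she prefers to $m_i$, and by (P2) this partner lies above $m_i$. In both situations, $w_j$ is matched in a row at most $i$, with a man she likes at least as much as $m_i$. Now \eqref{eq:above} gives $y=j$. But by (P2), $w_j$ prefers $m_i$ to $m_x$. So she is not available to $m_x$, a contradiction.
\end{proof}

By Lemmas \ref{lem:disjoint} and \ref{lem:intersect}, three statements are equivalent: $X\cap Y=\emptyset$; $M^*=M_0$; and $I(X,Y)$ has exactly one WSNM.

We now use the lower bound for set disjointness \cite{ks,razborov}. It states that two players, holding subsets $X$ and $Y$ of a set $U$ respectively, must exchange $\Omega(|U|)$ bits in the worst case to decide whether $X\cap Y=\emptyset$ with error probability at most $1/3$, even with shared randomness.

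Call a yes/no question \textit{one-sided} if its answer depends only on the men's lists or only on the women's lists. Every comparison is one-sided. The two players can simulate an algorithm on $I(X,Y)$ by sending one bit per one-sided question. Since $|U|=(n-1)^2$, we obtain the following theorem.

\begin{theorem} \label{thm:lower}
Any randomized algorithm that computes $M^*$, or decides whether the WSNM is unique, with error probability at most $1/3$ needs $\Omega(n^2)$ one-sided questions in the worst case, even for complete lists.
\end{theorem}

Finally, consider a deterministic algorithm that finds some WSNM by comparisons. On $I(\emptyset,\emptyset)$ it must output $M_0$. If it asks $m_n$ fewer than $n-1$ comparisons, then some $w_j$ with $j\neq1$ loses none of them. Moving her to the front of his list changes no answer, but leaves $(n,j)$ uncovered by $M_0$. This gives our last theorem.

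\begin{theorem}
Any deterministic algorithm that finds a WSNM by comparisons needs at least $n-1$ of them in the worst case, even for complete lists.
\end{theorem}

\section{Discussion}
We have shown that, once the acceptable pairs are known, an average of $O(\log^3 n)$ comparisons per person is enough to find a WSNM, while deciding whether there is a second one can take $\Omega(n)$ per person. The exact cost of finding a WSNM lies between $n-1$ and $O(n\log^3 n)$ comparisons and remains open. The three logarithmic factors come from the search in the ladder, the rounds in a call, and the depth of the recursion. Our algorithm forgets the walks it has followed, and reusing them might save some of these factors. We do not know whether $O(n)$ comparisons suffice, with or without randomization.

Our algorithm gives no guarantee on the size of its output. Another direction is to determine how well the maximum size of a WSNM can be approximated with a near-linear number of comparisons.

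\end{document}
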